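\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\M}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{^\intercal}
\newcommand{\FP}{\textsf{FedPower}}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\begin{document}
\title{\textbf{When Do Local Power Iterations Converge?\\ A Dichotomy for FedPower}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local power iterations save communication in distributed eigenspace estimation. Each machine applies its own matrix $p$ times to an $r$-dimensional subspace, and a server averages the results after a Procrustes alignment. Existing analyses of this scheme, known as \textsf{LocalPower} or \FP, bound its error. We ask whether its noiseless iterates have a limit, and we answer for every pair $(p,r)$. If $p=1$, or if $p=2$ and $r=1$, they converge whenever the local matrices are similar, whatever the eigengap. In every other case the algorithm is universal: two arbitrarily similar, well-conditioned matrices suffice to simulate any smooth flow on a compact manifold, on an attractor that a random initialization reaches with high probability. The iterates can therefore be chaotic, and for $p\ge3$ the error can swing between nearly $0$ and nearly $1$ forever. For $r=1$ and many machines, we determine exactly which vector fields the iterate can follow. Once $p\geq3$, the only constraint is zero mean angular momentum. A different choice of bases for the same local subspaces restores convergence for all $p$ and $r$.
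\end{abstract}

\section{Introduction}

Large datasets are often held by several parties, and communication between them can cost more than computation. A standard response is to let each party take several steps on its own data between two communications. For eigenspace estimation, this idea leads to the \textsf{LocalPower} algorithm of Li, Wang, Chen and Zhang \cite{li} and to its private extension \FP, due to Guo, Li, Chang, Wang and Zhang \cite{guo}. Each machine performs $p$ power iterations with $r$ columns. The server aligns the local bases by the \emph{Orthogonal Procrustes Transformation} (OPT) and averages them.

Those papers show that the iterates come close to the leading eigenspace when the heterogeneity $\eta$ of the local matrices is small compared with the eigengap. In the experiments of \cite{li}, the error then levels off. This suggests that local steps merely move the limit of the power method. However, the power method for a positive definite matrix has a limit for every eigengap and every starting point, and an error bound does not say whether this property survives. We therefore ask:
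\begin{center}
\emph{For which $p$ and $r$ must the iterates converge, and what can they do otherwise?}
\end{center}

There is little freedom in this problem. A machine is specified by one symmetric matrix, its local dynamics is linear up to normalization, and it would converge if left alone. Nevertheless, convergence is guaranteed only for $p=1$ and for $(p,r)=(2,1)$. For all other pairs, two machines with almost equal matrices can reproduce any smooth dynamics, with a relative eigengap of order $\eta^2$.

The reason lies in the choice of local bases. Normalization and alignment give each machine a weight that depends on the current iterate, and so they close a feedback loop. For $(p,r)=(2,1)$, the matrix that determines the weight is also the matrix that the weight multiplies, and the algorithm ascends a potential. A third local step makes these two matrices independent. When $r\ge2$, OPT already does so with two steps.

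Section 2 defines the round map and our notion of simulation. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 lists what remains open. All main proofs are in the Appendix.

\section{Preliminaries}

In this section, we describe one communication round as a map on subspaces. We then say what it means for this map to simulate a flow.

\subsection{The Round Map}

Machine $i\in\{1,\dots,m\}$ holds a positive definite matrix $A_i\in\R^{d\times d}$. The target is the top $r$-dimensional eigenspace $U_r$ of $A=\frac1m\sum_iA_i$, whose eigenvalues are $\sigma_1\ge\dots\ge\sigma_d$. Put
\[
\eta=\max_i\frac{\|A_i-A\|}{\|A\|},\qquad \kappa=\frac{\sigma_1}{\sigma_d},\qquad \gamma=\frac{\sigma_r-\sigma_{r+1}}{\sigma_1}.
\]
Throughout, \FP\ means Algorithm 2 of \cite{guo} with OPT, a fixed $p$, and no privacy noise. In one round the server broadcasts $Z\in\R^{d\times r}$, and machine $i$ finds an orthonormal basis of the column space $[A_i^{p-1}Z]$. OPT rotates it into a basis $Q_i$ for which $Q_i\T Q_1$ is symmetric positive semidefinite. The next subspace is
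\begin{equation}
\Phi([Z])=\Big[\sum_{i=1}^mA_iQ_i\Big].\tag{2.1}
\end{equation}
In all instances below, $Q_i\T Q_1$ is invertible and the sum has full rank. Then $\Phi$ does not depend on the choice of $Q_1$, and it is a smooth self-map of the Grassmannian $\Gr(r,d)$. The algorithm starts from a uniformly random subspace $[Z_0]$, and $[Z_t]=\Phi^t([Z_0])$.

\subsection{Simulation of a Flow}

Let $f$ be a smooth vector field on a compact manifold $\M$ without boundary, and let $\varphi_s$ be its flow. Fix a distance $d_{C^1}$ for the $C^1$ topology on self-maps of $\M$.

\begin{defn}[Simulation]\label{def:sim}
\FP\ \emph{$\delta$-simulates} $f$ if there are a $C^1$ embedding $\iota:\M\to\Gr(r,d)$ and a step $h\in(0,\delta)$ such that
\begin{itemize}
\item[(a)] $\Phi(\iota(\M))=\iota(\M)$;
\item[(b)] $d_{C^1}(\iota^{-1}\Phi^t\iota,\varphi_{th})<\delta$ for all integers $t$ with $0\le th\le1/\delta$;
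\item[(c)] with probability greater than $1-\delta$, the distance from $[Z_t]$ to $\iota(\M)$ tends to zero.
\end{itemize}
\end{defn}

Because $\iota(\M)$ is invariant, (b) applies to every window of an infinite run on it.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The sine of the largest principal angle between two subspaces is denoted by $\mathrm{dist}$. Divided differences of a function $\phi$ are written $\phi[x_0,\dots,x_k]$. The \emph{basin} of an invariant set consists of the points whose orbits approach it.

\section{Long-Run Behavior of Local Power Iterations}

We first treat the cases in which convergence is guaranteed. We then show that all other cases are universal with two machines. Finally, we allow many machines and classify the possible motions in a fixed dimension.

\subsection{The Convergent Cases}

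Machine $i$ contributes a basis of $[A_i^pZ]$ to (2.1). For orthonormal $Z$, consider the rule that uses another basis of the same subspace and no alignment:
\begin{equation}
Y=\frac1m\sum_{i=1}^mA_i^pZ\,(Z\T A_i^pZ)^{-1/2},\qquad Z\leftarrow\textsf{orth}(Y).\tag{3.1}
\end{equation}
It also takes $p$ local products per round, and each machine sends one $d\times r$ matrix.

\begin{thm}\label{thm:conv}
For all $p,r$ and all positive definite $A_i$, the subspaces generated by (3.1) converge from every initialization. The limit is a critical point of
$\psi(Z)=\frac1m\sum_i\mathrm{tr}\big((Z\T A_i^pZ)^{1/2}\big)$
on $\Gr(r,d)$. Consequently, \FP\ converges from every initialization if $p=1$, or if $p=2$, $r=1$ and $\eta\kappa\le1/3$.
\end{thm}

The condition $\eta\kappa\le1/3$ is also used in \cite{li,guo}. Here it only ensures that OPT flips no signs. No eigengap is required.

\subsection{Universality with Two Machines}

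Our main result shows that Theorem \ref{thm:conv} lists all the convergent pairs.

\begin{thm}\label{thm:main}
Suppose that $p\ge3$ and $r\ge1$, or that $p=2$ and $r\ge2$. For every $(\M,f)$ and every $\delta\in(0,1)$, there is a dimension $d$ with the following property. For every $\eta_0>0$ there are two positive definite matrices $A_1,A_2\in\R^{d\times d}$ with
\[
0<\eta\le\eta_0,\qquad\kappa\le2,\qquad\gamma\ge c_p\,\eta^2,
\]
for which \FP\ $\delta$-simulates $f$. The constant $c_p>0$ depends only on $p$.
\end{thm}

The attractor $\iota(\M)$ does not shrink as $\eta\to0$. It tends to a fixed submanifold, and only the speed of the motion decreases.

\begin{cor}\label{cor:main}
For $(p,r)$ as in Theorem \ref{thm:main} and any $\delta\in(0,1)$, each of the following occurs with two machines, under the same bounds on $\eta,\kappa,\gamma$ and in a dimension independent of $\eta_0$.
\begin{itemize}
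\item[(i)] With probability greater than $1-\delta$, the iterates have no limit.
\item[(ii)] With probability greater than $1-\delta$, the iterates approach a compact invariant set on which every orbit has a positive Lyapunov exponent.
\item[(iii)] If $p\ge3$, then with probability greater than $1-\delta$,
\[
\liminf_{t\to\infty}\mathrm{dist}([Z_t],U_r)<\delta\quad\text{and}\quad\limsup_{t\to\infty}\mathrm{dist}([Z_t],U_r)>1-\delta .
\]
\end{itemize}
\end{cor}

In case (iii), the algorithm finds the leading eigenspace and loses it infinitely often.

\subsection{Classification with Many Machines}

Theorem \ref{thm:main} uses extra dimensions. We now fix $d\ge2$ and $r=1$, and we ask which motions are possible on the whole projective space. When all $A_i$ are close to $I$, OPT flips no signs, and $\Phi$ acts on unit vectors by
\begin{equation}
\Phi(z)=\frac{F(z)}{\|F(z)\|},\qquad F=\frac1m\sum_iF_{A_i},\qquad F_B(z)=\frac{B^pz}{\|B^{p-1}z\|}.\tag{3.2}
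\end{equation}
Let $V$ be a smooth tangent field on the unit sphere with $V(-z)=-V(z)$. Call $V$ \emph{attainable} if, for every small $\delta>0$, there are finitely many matrices with $\|A_i-I\|\le\delta$ and a step $h\in(0,\delta)$ such that
\[
\|\Phi-\mathrm{id}-hV\|_{C^1}\le\delta h .
\]

\begin{thm}\label{thm:class}
The field $V$ is attainable if and only if
\begin{itemize}
\item it is the spherical gradient of a quadratic form, when $p=1$;
\item it is the spherical gradient of an even function, when $p=2$;
\item it satisfies $\int\big(V(z)z\T-zV(z)\T\big)\,dz=0$, when $p\ge3$.
\end{itemize}
Here $dz$ is the uniform measure on the sphere.
\end{thm}

For $p\ge3$, only $\binom d2$ linear constraints remain. They say that the mean angular momentum is zero. They do not force the field to vanish anywhere.

\begin{cor}\label{cor:nofix}
For $p\ge3$ and $r=1$, there are families of $4\times4$ matrices arbitrarily close to $I$ for which $\Phi$ has no fixed point. For such a family, \FP\ converges from no initialization. In dimensions $2$ and $3$, the map (3.2) always has a fixed point.
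\end{cor}

\subsection{Discussion}

\paragraph{Size of the eigengap.}
The order $\eta^2$ in Corollary \ref{cor:main}(iii) cannot be improved. To see this, fix $d$ and $p$, and let $\|A\|=1$, $\kappa\le2$ and $\eta$ be small. The message $A_iQ_i$ is a smooth function of $(A_i,A_1,Z)$. Expand it in the first argument about $A$. The constant term spans $[A^pZ]$, and the linear terms cancel in the average, as in \cite{cbd}. Hence $\Phi$ is $O(\eta^2)$-close in $C^1$ to $[Z]\mapsto[A^pZ]$. In graph coordinates over $U_r$, the latter map is linear with norm at most $1-\gamma$. If $\gamma/\eta^2$ exceeds a constant depending on $d$ and $p$, then $\Phi$ is a contraction of the unit ball. Every orbit that comes within angle $\pi/4$ of $U_r$ then converges, with error $O(\eta^2/\gamma)$. The same argument applies to (3.1).

\paragraph{Effect of OPT.}
For $p=2$, rule (3.1) orthogonalizes $A_iZ$ by its polar factor and omits the alignment. Inserting OPT into this rule gives exactly (2.1). Thus, for $p=2$ and $r\ge2$, the alignment alone turns an algorithm that always converges into a universal one.

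\paragraph{Scope.}
Our examples are worst-case constructions. In Theorem \ref{thm:main} the dimension is very large and the motion is slow, with $h$ of order $\eta^7$. The examples do not contradict the bounds in \cite{li,guo}, which require an eigengap of order at least $\eta$. They also do not affect schedules that decrease $p$ to $1$.

\section{Related Works and Contributions}

One-round averaging of local eigenspaces is studied in \cite{gss,fan,cbd}, where no question of long-run dynamics arises. The multi-round analyses in \cite{li,guo} give error bounds. We know of no earlier example in which their iteration fails to converge.

The closest work is that of Charles and Rush \cite{cr} on federated averaging. They show that the server follows a surrogate gradient when the iterated local fields are conservative. They also exhibit closed orbits for two clients, using nonconvex losses with several minima and many local steps. In our setting there are no loss functions to design, the machines are arbitrarily similar, and two or three local steps suffice.

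Theorem \ref{thm:conv} follows by known methods once its potential is identified. Rule (3.1) is a generalized power method \cite{jnrs}, and the passage from ascent to convergence follows \cite{ama}. Universality theorems are known for other systems, including competing species \cite{smale} and learning in games \cite{afp}. Theorem \ref{thm:class} is analogous to the Sonnenschein--Mantel--Debreu theorem on aggregate demand \cite{debreu}. The proof of Theorem \ref{thm:main} borrows derivative embeddings \cite{takens}, Gramian feedback \cite{cheng}, Carleman's bilinear lifting \cite{krener}, and persistence of invariant manifolds \cite{fenichel,hps}. The idea that feedback around a fixed system can produce any scalar differential equation appears in \cite{mjs}.

\paragraph{Our Contributions.}
\begin{itemize}
\item We determine the pairs $(p,r)$ for which \FP\ must converge on similar matrices. For all other pairs we prove universality with two machines, from the algorithm's own random initialization.
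\item We identify two mechanisms. Normalization supplies an arbitrary symmetric feedback matrix when $p\ge3$, and OPT supplies an arbitrary skew-symmetric one when $p\ge2$.
\item We characterize the attainable vector fields in rank one for every $p$ and $d$, and we find the smallest dimension in which fixed points can be absent.
\end{itemize}

\section{Conclusion and Discussion}

Outside the cases $p=1$ and $(p,r)=(2,1)$, similarity of the local matrices alone does not restrict the long-run dynamics of \FP. The cause is the choice of local bases, and (3.1) removes it.

Several questions remain. First, we do not know the smallest dimension in which two machines can be chaotic. Second, for $p=2$ and $r\ge2$, we have not shown the full swing of Corollary \ref{cor:main}(iii), and we have not treated QR bases without OPT. Third, Theorem \ref{thm:class} should have a counterpart for $r\ge2$, where the list of constraints is unknown.

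\section*{Appendix}

Subsections A, B and C prove the results of Sections 3.1, 3.2 and 3.3. Subsection D contains the technical lemmas, and Subsection E states the standard tools that we use.

\subsection*{A. The convergent cases}
\subsubsection*{Proof of Theorem \ref{thm:conv}}

Replacing $Z$ by $ZO$, with $O$ orthogonal, replaces $Y$ by $YO$. We may therefore assume that the server uses the polar decomposition $Y=Z_{t+1}P$. The function $\psi$ is the average of the nuclear norms of $A_i^{p/2}Z$. It is convex, it is analytic at matrices of full rank, and its gradient at $Z_t$ is $Y$. Moreover, $Z_t\T Y=\frac1m\sum_i(Z_t\T A_i^pZ_t)^{1/2}$ is symmetric and uniformly positive definite. Hence $aI\preceq P\preceq bI$ for constants $a,b>0$. By convexity,
\[
\psi(Z_{t+1})-\psi(Z_t)\ge\mathrm{tr}\big(P(I-Z_{t+1}\T Z_t)\big)=\tfrac12\|(Z_{t+1}-Z_t)P^{1/2}\|_F^2\ge\tfrac a2\|Z_{t+1}-Z_t\|_F^2 .
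\]
The gradient of $\psi$ on the Stiefel manifold is $(I-Z_tZ_t\T)(Z_{t+1}-Z_t)P$, of norm at most $b\|Z_{t+1}-Z_t\|_F$.

Let $e_t=\lim_s\psi(Z_s)-\psi(Z_t)$. If some $e_t$ is zero, the sequence is constant from then on. Otherwise Lemma \ref{lem:std}(a) gives $\beta\in(0,1)$ and $c>0$ such that, for large $t$,
\[
e_t^{1-\beta}-e_{t+1}^{1-\beta}\ge(1-\beta)e_t^{-\beta}(e_t-e_{t+1})\ge c\|Z_{t+1}-Z_t\|_F .
\]
The steps are summable, so $Z_t$ converges, and its limit is critical.

For $p=1$, \FP\ generates the same subspaces as (3.1) with the single matrix $A$. For $p=2$ and $r=1$, the assumption gives $\|A_iz-Az\|\le\|Az\|/3$. Each $A_iz$ makes an angle less than $\pi/4$ with $Az$, so $(A_iz)\T A_1z>0$. Thus OPT flips no signs, and (2.1) coincides with (3.1). \QEDA

\subsection*{B. Two machines}

We need two definitions. A compact invariant submanifold $\cS$ of a diffeomorphism or flow $g^t$ is \emph{$\ell$-normally attracting} if there are $c>0$, $\Lambda\ge0$ and $\lambda>\ell\Lambda$ such that, on $\cS$ and for all $t\ge0$,
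\[
\|Dg^t\text{ on the normal bundle}\|\le ce^{-\lambda t},\qquad\|Dg^{-t}|_{T\cS}\|\le ce^{\Lambda t}.
\]
The normal bundle is the quotient by $T\cS$. We call $\Lambda$ a tangential rate, and we omit $\ell$ when $\ell=1$. A vector field with flow $g^s$ \emph{$\delta$-carries} $f$ if it has a normally attracting manifold $\iota(\M)$, called its attractor, with $d_{C^1}(\iota^{-1}g^s\iota,\varphi_s)<\delta$ for $0\le s\le1/\delta$.

For $q\in\{1,2\}$, a \emph{feedback field} on $\Gr(q,n)$ is given by
\begin{equation}
\dot Z=H_0Z+H_1Z\,(Z\T Z)^{-1}Z\T CZ.\tag{B.1}
\end{equation}
Here $H_0$ and $H_1$ are symmetric, while $C$ is symmetric if $q=1$ and skew-symmetric if $q=2$. The equation commutes with right multiplication by invertible matrices, so it defines a flow on subspaces.

\subsubsection*{Proof of Theorem \ref{thm:main}}

\emph{Proof sketch.} Lemmas \ref{lem:feed} and \ref{lem:start} show that feedback fields are universal. It remains to build two machines for which one round is an Euler step of (B.1). We place $H_0$ in the mean of $A_1^p$ and $A_2^p$, and $H_1$ in their difference. We place $C$ between two blocks that the iterate barely occupies. The choice of local bases detects it at third order.

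\medskip
Take $q=1$ if $p\ge3$, and $q=2$ if $p=2$. By Lemmas \ref{lem:feed} and \ref{lem:start}, some feedback field on $\Gr(q,n)$ $\delta$-carries $f$ and has a basin of measure greater than $1-\delta$. Fix this field. All estimates below are for $\epsilon\to0$.

\paragraph{First step: Define the matrices.}
Write $\R^d=\R^{r-q}\oplus E_0\oplus E_1\oplus E_2$ with $E_j=\R^n$, and put $(\mu_0,\mu_1,\mu_2)=(1,\frac12,\frac34)$. Choose any $\mathcal U\in\Gr(q,n)$. Let $K$ equal $I$ on $\mathcal U$ and $2I$ on $\mathcal U^\perp$. For a matrix $L$ specified below, set
\[
G=\tfrac32I\oplus\begin{pmatrix}I+\epsilon^7H_0&0&0\\0&\mu_1I&0\\0&0&\mu_2I\end{pmatrix},\qquad
H=0\oplus\begin{pmatrix}\epsilon^4H_1&\epsilon K&\epsilon K\\\epsilon K&0&\epsilon L\\\epsilon K&\epsilon L\T&0\end{pmatrix},
\]
and let $A_1=(G+H)^{1/p}$ and $A_2=(G-H)^{1/p}$. Write $G_0$ for $G$ at $\epsilon=0$. The round map $\Phi_\epsilon$ is jointly smooth for small $|\epsilon|$, and $\Phi_0([Z])=[G_0Z]$.

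\paragraph{Second step: Compute one round exactly.}
Write $A_1^{p-1}=S+T$ and $A_2^{p-1}=S-T$. The aligned bases are $Q_1=(S+T)ZR_1$ and $Q_2=(S-T)ZR_2$, where $R_1=R_2$ at $\epsilon=0$. Thus $R_1=(I+\Theta)R$ and $R_2=(I-\Theta)R$, with $R$ invertible and $\Theta=O(\epsilon)$. Substituting in (2.1) gives
\begin{equation}
\Phi_\epsilon([Z])=[GZ+HZ\Theta].\tag{B.2}
\end{equation}
Both bases are orthonormal and $Q_1\T Q_2$ is symmetric, so $(Q_1+Q_2)\T(Q_1-Q_2)=0$. This reads $(SZ+TZ\Theta)\T(TZ+SZ\Theta)=0$. Since $T=O(\epsilon)$, we obtain
\begin{equation}
\Theta=-(Z\T S^2Z)^{-1}Z\T STZ+O(\epsilon^2\|\Theta\|),\tag{B.3}
\end{equation}
uniformly on compact sets of full-rank matrices $Z$.

\paragraph{Third step: Prescribe the feedback matrix.}
Let $\phi(x)=x^{1-1/p}$, and let $H^\circ$ be the coefficient of $\epsilon$ in $H$. Expand $\phi(G_0+\epsilon H^\circ)=\sum_k\epsilon^k\phi_k$. Then
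\[
S=\phi_0+\epsilon^2\phi_2+O(\epsilon^4),\qquad T=\epsilon\phi_1+\epsilon^3\phi_3+O(\epsilon^4).
\]
We compute the $E_0$ block of $ST$ by Lemma \ref{lem:std}(b). The diagonal blocks of $H^\circ$ vanish, so $(\phi_1)_{00}=0$. At third order, only the paths $0\to1\to2\to0$ and $0\to2\to1\to0$ contribute. Therefore
\[
(ST)_{00}=\epsilon^3(\phi_3+\phi_2\phi_1)_{00}+O(\epsilon^4)=\epsilon^3K(aL+a'L\T)K+O(\epsilon^4),
\]
where
\begin{align*}
a&=\phi[1,\mu_1,\mu_2,1]+\phi[1,\mu_1,\mu_2]\,\phi[\mu_2,1],\\
a'&=\phi[1,\mu_1,\mu_2,1]+\phi[1,\mu_1,\mu_2]\,\phi[\mu_1,1].
\end{align*}
The Leibniz rule and the recursion for divided differences give
\begin{equation}
a+a'=(\phi^2)[1,\mu_1,\mu_2,1],\qquad a-a'=(\mu_2-\mu_1)\,\phi[1,\mu_1,\mu_2]^2 .\tag{B.4}
\end{equation}
For $p\ge3$, the third derivative of $\phi(x)^2=x^{2-2/p}$ never vanishes, so $a+a'\ne0$. For $p\ge2$, the function $\phi$ is strictly concave, so $a-a'\ne0$.

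Take $L=-K^{-1}CK^{-1}/(a\pm a')$, with the plus sign if $q=1$ and the minus sign if $q=2$. Then
\begin{equation}
(ST)_{00}=-\epsilon^3C+O(\epsilon^4).\tag{B.5}
\end{equation}
Replacing $(H_1,C)$ by $(H_1/s,sC)$ does not change (B.1). We may therefore assume $\|L\|\le1$.

\paragraph{Fourth step: Reduce to the feedback field.}
Let $\cS$ consist of the subspaces $\R^{r-q}\oplus[U]$ with $[U]\in\Gr(q,E_0)$. The map $\Phi_0$ fixes $\cS$ pointwise and contracts its normal directions by a factor at most $3/4$. So $\cS$ is $\ell$-normally attracting for every $\ell$. Apply Lemma \ref{lem:nhim} with $\ell=9$ to
\[
(x,\vartheta)\mapsto(\Phi_{\epsilon_0\sin\vartheta}(x),\vartheta)\quad\text{on }\Gr(r,d)\times S^1,
\]
with $\epsilon_0$ small. This gives invariant graphs $\cS_\epsilon$ over $\cS_0=\cS$ that are jointly $C^9$ in $\epsilon$ and the base point.

The subspaces containing $\R^{r-q}$ form an invariant submanifold. On it, $\Phi_\epsilon$ is the rank-$q$ round map of the other three blocks, because block-diagonal bases satisfy the alignment condition. Lemma \ref{lem:nhim} also applies inside this submanifold, which therefore contains $\cS_\epsilon$ by uniqueness. So we may drop the first block in this step.

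Represent points of $\cS_\epsilon$ by $Z=\binom U\Xi$, where $U$ is the $E_0$ block and $U\T U=I$. Let $\zeta$ be the maximum of $\|\Xi\|$ on $\cS_\epsilon$, so that $\zeta=O(\epsilon)$. By (B.3) and (B.5), $\Theta=O(\epsilon^3+\epsilon\zeta)$. In (B.2), the upper block is $U+O(\epsilon)$ and the lower block has norm at most $\frac34\zeta+O(\epsilon\|\Theta\|)$. Since $\Phi_\epsilon$ maps $\cS_\epsilon$ onto itself,
\[
\zeta\le\big(\tfrac34+O(\epsilon)\big)\zeta+O(\epsilon^4).
\]
Hence $\zeta=O(\epsilon^4)$. Now $Z\T S^2Z=I+O(\epsilon^2)$, and (B.3) gives $\Theta=\epsilon^3U\T CU+O(\epsilon^4)$. The upper block of (B.2) is therefore
\[
U+\epsilon^7H_0U+\big(\epsilon^4H_1U+O(\epsilon\zeta)\big)\Theta=U+\epsilon^7\big(H_0U+H_1U\,U\T CU\big)+O(\epsilon^8).
\]
In the coordinate $[U]$, the restriction of $\Phi_\epsilon$ to $\cS_\epsilon$ is thus the time-$h$ map of (B.1), with $h=\epsilon^7$, up to an error $O(\epsilon^8)$. This error is jointly $C^9$, so Taylor's formula in $\epsilon$ bounds its derivative in $[U]$ by $O(\epsilon^8)$ as well. Lemma \ref{lem:stab} yields (a) and (b) of Definition \ref{def:sim}.

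\paragraph{Fifth step: Treat the random initialization.}
Identify $\cS$ with $\Gr(q,n)$. Inside the open basin of the feedback field, choose a compact set $\mathcal B$ of measure greater than $1-\delta$ and a compact neighborhood $\mathcal B'$ of it. Almost surely, $[G_0^tZ_0]$ converges to a point of $\cS$. The limit is uniformly distributed, because its law is invariant under orthogonal maps of $E_0$.

Hence, for any $\beta>0$, there is a $t$ with the following property. For all small $\epsilon$, the point $\Phi_\epsilon^t([Z_0])$ is within $\beta$ of $\mathcal B$ with probability greater than $1-\delta$. If $\beta$ is small, Lemma \ref{lem:nhim} shows that its orbit is then asymptotic to that of a point of $\cS_\epsilon$ over $\mathcal B'$. By Lemma \ref{lem:stab}, that orbit approaches the attractor. This proves (c).

\paragraph{Sixth step: Bound $\eta$, $\kappa$ and $\gamma$.}
Let $\chi(x)=x^{1/p}$. Since $A\to G_0^{1/p}$, we have $\kappa\le3^{1/p}+o(1)\le2$. For small $\epsilon$ we have $G\pm H\succeq I/3$, and $\chi'(1/3)\le1$. Also $\|H^\circ\|\le4$. Lemma \ref{lem:std}(c) then gives $0<\eta\le5\epsilon$.

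By Lemma \ref{lem:std}(b), $A=G_0^{1/p}+\epsilon^2\chi_2+O(\epsilon^4)$, where
\[
(\chi_2)_{00}=-b_pK^2,\qquad b_p=-\chi[1,\mu_1,1]-\chi[1,\mu_2,1]>0 .
\]
Near $1$, the matrix $A$ therefore has $q$ eigenvalues $1-b_p\epsilon^2+O(\epsilon^4)$ and $n-q$ eigenvalues $1-4b_p\epsilon^2+O(\epsilon^4)$. Exactly $r-q$ eigenvalues lie above these. So $\gamma\ge2b_p\epsilon^2\ge\frac{2}{25}b_p\eta^2$ for small $\epsilon$. The same expansion shows that
\begin{equation}
U_r\to\R^{r-q}\oplus\mathcal U.\tag{B.6}
\end{equation}
This completes the proof. \QEDA

\subsubsection*{Proof of Corollary \ref{cor:main}}

We apply Theorem \ref{thm:main} with a sufficiently small accuracy $\delta'\le\delta$.

For (i), let $f$ be the unit rotation of $\R/\mathbb Z$. An iterate of $\Phi$ is close to a half turn on the attractor, so the attractor contains no fixed point. An orbit that approaches it cannot converge.

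For (ii), let $f$ generate the geodesic flow of a closed hyperbolic surface. This flow is Anosov. For some $s$, the map $\varphi_s$ sends a continuous field of cones strictly into itself and more than doubles the vectors in them. This property is $C^1$-open, so it holds for $\Phi^{\lfloor s/h\rfloor}$ on the attractor. Hence $\|D\Phi^t\|$ grows exponentially at each of its points.

For (iii), use the rotation again, and insert Lemma \ref{lem:amp} between Lemmas \ref{lem:feed} and \ref{lem:start}. The periodic attractor then has two points at distance greater than $1-\delta$. Take one of them as $\mathcal U$. As $\epsilon\to0$, the invariant circle of $\Phi_\epsilon$ tends to this attractor and the step length tends to zero. Every orbit that approaches the circle goes around it infinitely often. The claim follows from (B.6). \QEDA

\subsection*{C. Many machines}
\subsubsection*{Proof of Theorem \ref{thm:class}}

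Let $\nabla$ be the spherical gradient, and put $X_B(z)=(I-zz\T)F_B(z)$. Let $\mathcal K$ be the space of fields $z\mapsto\Omega z$ with $\Omega$ skew-symmetric. The condition for $p\ge3$ says that $V\perp\mathcal K$ in $L^2$.

\paragraph{First step: Necessity.}
For $p=1$ we have $X_B=\frac12\nabla(z\T Bz)$, and for $p=2$ we have $X_B=\nabla\|Bz\|$. For every $p$, the matrix $\int X_B(z)z\T dz$ commutes with all coordinate reflections in an eigenbasis of $B$. It is thus diagonal in that basis, and $X_B\perp\mathcal K$. So each $X_B$ lies in the stated class.

Each class is linear and closed under uniform limits. For $p=2$, this holds because gradients are the fields with zero circulation, and an odd gradient has an even potential. If $V$ is attainable, then $\|F\|\to1$ uniformly as $\delta\to0$. Hence $V$ is a uniform limit of fields $(mh)^{-1}\sum_iX_{A_i}$, and it lies in the class.

\paragraph{Second step: Reduce to a linear span.}
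Fix a small $\delta$, and let $\mathcal W$ be the $C^1$-closed span of the $X_B$ with $\|B-I\|\le\delta$. The Haar average of $X_{OBO\T}$ over orthogonal $O$ is an invariant tangent field, so it is zero. For a continuous probability density $\varpi$ on the orthogonal group, it follows that
\[
-\int\varpi(O)X_{OBO\T}\,dO=\int\big(\max\varpi-\varpi(O)\big)X_{OBO\T}\,dO .
\]
Concentrating $\varpi$ at $I$ shows that $-X_B$ is a limit of nonnegative combinations of the generators. So every $V\in\mathcal W$ is within $\delta/2$ in $C^1$ of some $n_0^{-1}\sum_{j=1}^{m_0}X_{B_j}$, with repetitions allowed. Give these matrices to $m_0$ machines, and give $I$ to $m-m_0$ others. Then
\[
\Phi=\mathrm{id}+m^{-1}\textstyle\sum_jX_{B_j}+O(m^{-2})\quad\text{in }C^1 .
\]
The required estimate holds with $h=n_0/m$ and $m$ large. It remains to show that $\mathcal W$ contains the stated class. This is clear for $p=1$.

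\paragraph{Third step: Use perturbations of rank two.}
Let $p\ge2$. For orthonormal $u,v$, put $x=u\T z$ and $y=v\T z$, and take $B^{2p-2}=I+suu\T+tvv\T$ with $s,t$ small and $s\neq0$. With $R=\sqrt{1+sx^2+ty^2}$ and $a(s)=(1+s)^{p/(2p-2)}-1$, we find
\[
X_B=\frac{a(s)x\nabla x+a(t)y\nabla y}R=\frac{a(s)}s\nabla R+\Big(a(t)-\frac{t\,a(s)}s\Big)\frac{y\nabla y}R .
\]
At $t=0$ this gives $\nabla\sqrt{1+sx^2}\in\mathcal W$. Its Taylor coefficients in $s$ give $\nabla x^{2k}\in\mathcal W$ for all $k$. Powers of linear forms span the polynomials, so $\mathcal W$ contains the gradient of every smooth even function. This settles $p=2$.

For $p\ge3$, the function $a$ is strictly concave. The last coefficient is then nonzero whenever $s$, $t$ and $0$ are distinct. By continuity, $y\nabla y/R\in\mathcal W$ for all small $s,t$. Taking Taylor coefficients gives
\begin{equation}
x^{2i}y^{2j+1}\nabla y\in\mathcal W\qquad(i,j\ge0).\tag{C.1}
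\end{equation}
The same holds with $x$ and $y$ exchanged. Thus $\mathcal W$ contains $P\nabla x+Q\nabla y$ for every polynomial form $P\,dx+Q\,dy$ that is invariant under both coordinate reflections.

\paragraph{Fourth step: Identify the quotient.}
For arbitrary $u,v\in\R^d$, let $T_k(u,v)$ be the class of $(u\T z)^{2k+1}\nabla(v\T z)$ modulo $\mathcal W$. For unit vectors $u,v$ we have
\[
T_k(u,v)+T_k(v,u)=0 .
\]
Indeed, the corresponding form is invariant under both reflections in the orthogonal coordinates along $u+v$ and $u-v$. The case $u=\pm v$ follows by continuity.

Hence $g_k(u,v)=T_k(u,v)/\|u\|^{2k}$ is antisymmetric. It is linear in $v$, so it is bilinear. Apply the Laplacian in $u$ to $T_k=\|u\|^{2k}g_k$, and use $\|z\|=1$. For $k\geq1$ this yields
\[
(2k+1)\,g_{k-1}=(2k+d)\,g_k .
\]
Now $g_0(u,v)$ is the class of $\frac12(vu\T-uv\T)z\in\mathcal K$. So every $T_k(u,v)$ has a representative in $\mathcal K$.

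Every odd tangent field has the form $\sum_jV_j\nabla z_j$ with odd $V_j$. Odd powers of linear forms span a $C^1$-dense set of odd functions. Since $\mathcal K$ is finite-dimensional, $\mathcal W+\mathcal K$ is closed, and it therefore contains every smooth odd tangent field. Finally, $\mathcal W\perp\mathcal K$ by the first step. So $V\perp\mathcal K$ implies $V\in\mathcal W$. \QEDA

\subsubsection*{Proof of Corollary \ref{cor:nofix}}

Write $z=z_0+z_1\mathbf i+z_2\mathbf j+z_3\mathbf k$ as a unit quaternion. Put $\omega=2\pi(z_0^2+z_1^2)$ and $V(z)=z\xi$, where $\xi=\mathbf j\cos\omega+\mathbf k\sin\omega$. This is an odd tangent field of unit length.

The space $\mathcal K$ is spanned by the fields $zb$ and $bz$ with $b$ imaginary. The integral of $\langle z\xi,zb\rangle=\langle\xi,b\rangle$ vanishes because $z_0^2+z_1^2$ is uniform on $[0,1]$. The integral of $\langle z\xi,bz\rangle=\langle z\xi\bar z,b\rangle$ vanishes because $z\mapsto z\mathbf i$ preserves $\omega$ and changes the sign of $z\xi\bar z$. So $V$ is attainable. For small $\delta$, the resulting map satisfies $\Phi(z)\ne\pm z$ everywhere.

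For the last claim, $\sum_iX_{A_i}$ has a zero when $d=3$ by the hairy ball theorem. It has one when $d=2$ because its angular component has mean zero. \QEDA

\subsection*{D. Technical lemmas}

We use one observation repeatedly. Suppose that $\cS$ is normally attracting inside an invariant submanifold, and that the directions normal to that submanifold contract faster than a tangential rate of $\cS$. Then $\cS$ is normally attracting in the whole space, because its normal derivative is block triangular.

\begin{lem}[Feedback fields are universal]\label{lem:feed}
For $q\in\{1,2\}$ and every $(\M,f,\delta)$, some feedback field $\delta$-carries $f$. Moreover, the top $q$ eigenvalues of $H_0$ are strictly larger than the others, and their eigenspace lies in the basin.
\end{lem}

\noindent\emph{Proof.} We proceed in four steps. Put $N=2\dim\M+1$, and view $f$ as a derivation.

\paragraph{First step: Embed $\M$ through the origin.}
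For a function $y$ on $\M$, let $\tau=(y,fy,\dots,f^{N-1}y)$. By Lemma \ref{lem:std}(d), some $\tau$ is an embedding after an arbitrarily small perturbation of $f$. We make this perturbation small enough for the accuracy $\delta$. We also want $0\in\tau(\M)$. If $f$ has a zero $x_0$, it suffices to subtract $y(x_0)$ from $y$.

If $f$ has no zero, we choose $y$ anew. Fix $x_0\in\M$. Take a finite-dimensional space of smooth functions that realizes all $N$-jets at any three distinct points, such as polynomials of high degree on an embedded copy of $\M$. Let $\mathcal P$ be its subspace defined by $\tau(x_0)=0$. Consider the linear maps $\mathcal P\to\R^N$ given by
\[
y\mapsto\tau(x)-\tau(x')\quad(x\ne x'),\qquad y\mapsto D\tau(x)v\quad(v\ne0).
\]
Local coordinates with $f=\partial_1$ show that they are onto, except when $x=x_0$ and $v$ is parallel to $f(x_0)$. The pairs $(x,x')$ and $(x,v)$ range over manifolds of dimension less than $N$. So for almost every $y\in\mathcal P$, none of the surjective maps vanishes at $y$. Almost every $y$ also has $f^Ny(x_0)\ne0$, which covers the exception. Then $\tau$ is an embedding.

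\paragraph{Second step: Make the image attracting.}
Choose a smooth $u_0$ on $\R^N$ with $u_0\circ\tau=f^Ny$. For $u=u_0$, the system
\begin{equation}
\dot\xi=(\xi_2,\dots,\xi_N,u(\xi))\tag{D.1}
\end{equation}
preserves $\tau(\M)$ and induces $f$ on it. Let $\Psi_t(x)$ be its derivative on the normal bundle, and let $\bar e(x)$ be the normal class of the last coordinate vector. Define
\[
g_t(x)=\Psi_t(x)^{-1}\bar e(\varphi_tx),\qquad W(x)=\int_0^\infty e^{-2\lambda t}g_t(x)g_t(x)\T dt .
\]
For large $\lambda$, the function $W$ is $C^2$, because $g_t$ and its first two derivatives grow at most exponentially. It is also positive definite. Indeed, the linearization of (D.1) is a scalar equation of order $N$, so a forcing term in the last coordinate can steer it from zero to any state. By variation of constants, the vectors $g_t(x)$ span the normal space.

At the point $\tau(x)+\nu$ of a tubular neighborhood, set $u=u_0-\frac12\bar e(x)\T W(x)^{-1}\nu$. This does not change the flow on $\tau(\M)$. In the frames transported by $\Psi_t$, normal variations and $W$ satisfy
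\[
\dot\nu=-\tfrac12gg\T W^{-1}\nu,\qquad\dot W=2\lambda W-gg\T .
\]
It follows that $\frac d{dt}(\nu\T W^{-1}\nu)=-2\lambda\,\nu\T W^{-1}\nu$. So $\tau(\M)$ is normally attracting for large $\lambda$. By Lemma \ref{lem:stab}, we may replace $u$ by a polynomial. Then (D.1) $\delta$-carries the original $f$, and $0$ lies in its basin.

\paragraph{Third step: Make the feedback affine.}
Choose distinct $\lambda_1,\dots,\lambda_N$, all larger than a tangential rate of the attractor. Write $u$ as a linear function plus a polynomial $\theta$, so that the linear function gives a companion matrix with eigenvalues $-\lambda_j$. In its eigenbasis, (D.1) becomes
\[
\dot w_j=-\lambda_jw_j+b_j\theta,\qquad\theta=\sum_{|\alpha|\le D}c_\alpha w^\alpha ,
\]
where $\alpha$ is a multi-index and $D\geq1$. Let $\mathbb F=\R$ if $q=1$, and $\mathbb F=\mathbb C$ if $q=2$. Introduce variables $v_\alpha\in\mathbb F$ for $1\le|\alpha|\le D$, put $v_0=1$, and consider
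\begin{equation}
\dot v_\alpha=-(\alpha\cdot\lambda)v_\alpha+\theta(v)\sum_j\alpha_jb_jv_{\alpha-e_j},\qquad\theta(v)=\sum_\alpha c_\alpha\,\mathrm{Re}\,v_\alpha .\tag{D.2}
\end{equation}
Set $w_j=\mathrm{Re}\,v_{e_j}$ and $\Delta_\alpha=v_\alpha-w^\alpha$. Then $\Delta_0=0$ and
\[
\dot\Delta_\alpha=-(\alpha\cdot\lambda)\Delta_\alpha+\theta(v)\sum_j\alpha_jb_j\Delta_{\alpha-e_j}.
\]
The set $\{\Delta=0\}$ is invariant, and (D.2) restricts to (D.1) on it. Along the attractor, the last system is triangular with bounded coefficients. Its solutions are bounded by a polynomial in $t$ times $e^{-t\min_j\lambda_j}$. Hence (D.2) $\delta$-carries $f$, with $v=0$ in its basin.

\paragraph{Fourth step: Make the matrices symmetric.}
Let $\R^n$ have $q$ leading coordinates, followed by one coordinate for each $\alpha$ with $1\le|\alpha|\le D$. Give the first leading coordinate the label $\alpha=0$. Let $H_0$ be diagonal, with leading entries $0$ and remaining entries $-\alpha\cdot\lambda$. Let $H_1=B+B\T$, where $B_{\alpha,\alpha-e_j}=\alpha_jb_j$ and all other entries of $B$ are zero.

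Use the chart $Z=\binom{I_q}X$, and identify the rows of $Z$ with elements of $\mathbb F$. If $q=1$, put $J=\omega=1$. If $q=2$, put $\omega=\sqrt{-1}$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. In both cases, right multiplication by $J$ multiplies each row by $\omega$. For a small $s>0$, define coordinates $v$ by writing row $\alpha$ as
\[
Z_\alpha=(s\omega)^{|\alpha|}v_\alpha .
\]
Take $C$ of the required symmetry type with zero lower right block. Then $Z\T CZ$ is $J$ times a real affine function of $X$, and every such function can be obtained. Choose $C$, depending on $s$, so that $Z\T CZ=s\,\theta(v)J$.

On compact sets of $v$, we have $Z\T Z=I+O(s^2)$. The factor that multiplies $H_1Z$ in (B.1) is therefore $s\theta J+O(s^3)$. In row $\alpha$, the matrices $H_0$ and $B$ contribute $(s\omega)^{|\alpha|}$ times the right side of (D.2), up to $O(s^{|\alpha|+2})$. The matrix $B\T$ contributes $O(s^{|\alpha|+2})$. The leading block moves at speed $O(s^2)$, so restoring it to $I_q$ also contributes $O(s^{|\alpha|+2})$. These estimates hold in $C^1$.

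Thus (B.1), written in $v$, equals (D.2) up to $O(s^2)$. Fix a small $s$ and apply Lemma \ref{lem:stab}. The point $v=0$ is the top eigenspace of $H_0$. \QEDA

\medskip
The next lemma enlarges the basin. It adds many decaying coordinates, which suppress the feedback until the iterate is near the top eigenspace of $H_0$.

\begin{lem}[Random initialization]\label{lem:start}
A feedback field with the properties in Lemma \ref{lem:feed} extends to one on some $\Gr(q,n+k)$ that $\delta$-carries $f$ on the same attractor and whose basin has measure greater than $1-\delta$.
\end{lem}

\begin{proof}
Let $\Gamma\in\R^{n\times q}$ be standard Gaussian. Choose $t_0>0$ so that $[e^{t_0H_0}\Gamma]$ lies in the basin with probability greater than $1-\delta$. Put $\lambda=(\log k)/(2t_0)$, and extend the matrices to $H_0\oplus(-\lambda I_k)$, $H_1\oplus0$ and $C\oplus0$. In coordinates $Z=\binom U\Xi$ with $U\T U=I$, the new field is
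\begin{gather*}
\dot U=(I-UU\T)P,\qquad\dot\Xi=-\Xi(\lambda I+U\T P),\\
P=H_0U+H_1U(I+\Xi\T\Xi)^{-1}U\T CU .
\end{gather*}
We have $\|P\|\le b_0:=\|H_0\|+\|H_1\|\|C\|$. So the singular values of $\Xi$ decay at rates between $\lambda-b_0$ and $\lambda+b_0$. In particular, the old attractor is normally attracting for large $k$.

Start from $\binom\Gamma{\Gamma'}$, where $\Gamma'$ consists of the first $k$ rows of an independent Gaussian array. Almost surely, $k^{-1}\Xi(0)\T\Xi(0)\to(\Gamma\T\Gamma)^{-1}$. Since $\sqrt k=e^{\lambda t_0}$, the matrix $(I+\Xi(t)\T\Xi(t))^{-1}$ tends to $0$ for $t<t_0$ and to $I$ for $t>t_0$. By dominated convergence and Gronwall's inequality, $[U(t)]$ converges locally uniformly as $k\to\infty$. The limit equals $[e^{tH_0}\Gamma]$ until time $t_0$ and follows the old feedback field afterwards.

Suppose that $[e^{t_0H_0}\Gamma]$ is in the old basin. By normal attraction, some time-$t_2$ map of the old field halves the distance to the attractor in a neighborhood of it. At a fixed time $t_1>t_0$, the point $[U(t_1)]$ is well inside this neighborhood for all large $k$. After $t_1$, the equation for $U$ differs from the old one by $O(e^{2\lambda t_0-2(\lambda-b_0)t})$. The distances at times $t_1+jt_2$ thus satisfy $d_{j+1}\le d_j/2+\varepsilon_j$, where the $\varepsilon_j$ are uniformly small and tend to zero. So the orbit approaches the attractor for all large $k$. Fatou's lemma finishes the proof.
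\end{proof}

\begin{lem}[Large oscillations]\label{lem:amp}
Let $q=1$, let $f$ be the unit rotation of $\R/\mathbb Z$, and let $\delta$ be small. In Lemma \ref{lem:feed}, the attractor can be chosen to contain two points at distance greater than $1-\delta$.
\end{lem}

\begin{proof}
The attractor given by Lemma \ref{lem:feed} is a periodic orbit. The function $\theta=z\T Cz/z\T z$ is not constant on it, because the projective flow of a symmetric matrix has no nonconstant periodic orbit. Choose $\theta_0$ strictly between its extreme values. Put $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Q=\mathrm{diag}(1,-1)$. For $g,\lambda>0$, use the following matrices on $\R^n\otimes\R^2$:
\[
H_0\otimes I+\lambda I\otimes(P-g\theta_0Q),\qquad H_1\otimes I+\lambda g\,I\otimes Q,\qquad C\otimes I .
\]
The product states $[z\otimes(e^x,e^{-x})]$ form an invariant submanifold. On it, $[z]$ follows the old field and
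\[
\dot x=\lambda\big(g(\theta-\theta_0)-\sinh2x\big).
\]
This equation contracts at rate at least $2\lambda$. Over the old attractor it has a unique periodic solution, which defines the new attractor.

Modulo directions tangent to the product states, variations of $\theta$ have no effect. The derivative on this quotient is the tensor product of the projective derivatives of the two factors, with $\theta(t)$ held fixed. It contracts at rate at least $2\lambda-2b_0$, with $b_0$ as in the previous proof. So the new attractor is normally attracting for large $\lambda$. The top eigenvalue of the new $H_0$ is simple. Its eigenvector is the old one times a positive vector, so it lies in the basin.

As $\lambda\to\infty$, the periodic solution satisfies $\sinh2x-g(\theta-\theta_0)\to0$ uniformly. Choose $g$ large and then $\lambda$ large. The variable $x$ takes large values of both signs, and the corresponding product states are nearly orthogonal.
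\end{proof}

\subsection*{E. Auxiliary lemmas}

\begin{lem}[Persistence; \cite{fenichel} and Theorem 4.1 of \cite{hps}]\label{lem:nhim}
Let $\cS$ be a compact $C^\ell$ manifold without boundary that is $\ell$-normally attracting for a $C^\ell$ diffeomorphism $g$. Then $\cS$ has a neighborhood $\mathcal N$ such that the following holds for all $g'$ sufficiently $C^\ell$-close to $g$.
\begin{itemize}
\item The map $g'$ has an $\ell$-normally attracting $C^\ell$ manifold $\cS'$, which tends to $\cS$ in $C^\ell$ as $g'\to g$.
\item Every compact subset of $\mathcal N$ that $g'$ maps onto itself lies in $\cS'$.
\item The orbit of each $x\in\mathcal N$ is asymptotic to that of some $x'\in\cS'$. The distance from $x$ to $x'$ tends to zero uniformly as $x\to\cS$ and $g'\to g$.
\end{itemize}
\end{lem}

\begin{lem}[Stability of simulation]\label{lem:stab}
Let a $C^2$ field $V$ $\delta$-carry $f$, and let $\mathcal B$ be a compact subset of its basin. Then every field sufficiently close to $V$ in $C^1$ on compact sets also $\delta$-carries $f$. On a compact manifold, maps $g_h$ that are $o(h)$-close in $C^1$ to the time-$h$ map of $V$ satisfy (a) and (b) of Definition \ref{def:sim} for small $h$. In both cases the new attractor tends to the old one in $C^1$, and its basin contains $\mathcal B$.
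\end{lem}

\begin{proof}
Apply Gronwall's inequality to orbits and their derivatives. On bounded time intervals, the perturbed flow, or $g_h^{\lfloor s/h\rfloor}$, converges in $C^1$ to the flow of $V$. Lemma \ref{lem:nhim} at time one gives a manifold $\cS'$. The map $g_h$, or a short-time map of the perturbed flow, commutes with the map used at time one and keeps $\cS'$ inside $\mathcal N$. So it preserves $\cS'$ by uniqueness. The strict inequalities on $[0,1/\delta]$ persist. Finally, $\mathcal B$ enters $\mathcal N$ in bounded time.
\end{proof}

\begin{lem}[Standard facts]\label{lem:std}\leavevmode
\begin{itemize}
\item[(a)] (\L ojasiewicz; see \cite{ama}.) Let $\psi$ be analytic on a compact analytic Riemannian manifold, and let $\psi_*\in\R$. There are $c>0$ and $\beta\in(0,1)$ with $|\psi-\psi_*|^\beta\le c\|\mathrm{grad}\,\psi\|$ wherever $\psi$ is close enough to $\psi_*$.
\item[(b)] (Daleckii--Krein formula.) Let $G_0=\bigoplus_i\mu_iI$, and let $\phi$ be analytic near the $\mu_i$. The $(i_0,i_k)$ block of the coefficient of $\epsilon^k$ in $\phi(G_0+\epsilon H)$ is
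\[
\sum_{i_1,\dots,i_{k-1}}\phi[\mu_{i_0},\dots,\mu_{i_k}]\,H_{i_0i_1}\cdots H_{i_{k-1}i_k}.
\]
This follows by expanding the resolvent in Cauchy's formula.
\item[(c)] (Theorem X.3.8 of \cite{bhatia}.) If $X,Y\succeq aI\succ0$ and $\chi(x)=x^{1/p}$, then $\|\chi(X)-\chi(Y)\|\le\chi'(a)\|X-Y\|$.
\item[(d)] (Theorem 3 of \cite{takens}.) For a generic pair $(f,y)$ of a smooth vector field and a smooth function on a compact manifold $\M$, the map $(y,fy,\dots,f^{2\dim\M}y)$ is an embedding.
\end{itemize}
\end{lem}

\end{document}
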